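\documentclass{amsart}
\usepackage{amsmath,amssymb}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\wto}{\rightharpoonup}

\title[A short convergence proof for split equilibrium problems]
{A short convergence proof for a projection method for split equilibrium problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short, self-contained proof of Hieu's weak convergence theorem for a
projection method for split equilibrium problems in Hilbert spaces, under the
original hypotheses. The idea is to apply the basic one-step estimate at a weak
cluster point of the iterates, which is not yet known to be a solution. This
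shows directly that every weak cluster point is a solution, a fact that the
original proof uses without justification. One elementary lemma then gives both
the weak convergence of the iterates and the strong convergence of their
projections onto the solution set.
\end{abstract}

\maketitle

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Introduction}\label{intro}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Let $C$ and $Q$ be nonempty closed convex sets in real Hilbert spaces $H_1$ and
$H_2$, and let $A:H_1\to H_2$ be bounded and linear. The split feasibility
problem of Censor and Elfving \cite{CE1994} asks for a point of
$$D=\{x\in C: Ax\in Q\}.$$
A richer model is obtained by placing an equilibrium problem \cite{BO1994} on
each of the two sets. For a bifunction $f:C\times C\to\R$, write
$$EP(f,C)=\{x\in C: f(x,y)\ge0 \text{ for all } y\in C\},$$
and define $EP(F,Q)$ likewise for $F:Q\times Q\to\R$.

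\medskip
\noindent\textbf{Problem (SEP)}: \textit{Find a point of the set}
$$\Omega=\{x\in EP(f,C): Ax\in EP(F,Q)\}.$$

Many methods for this split equilibrium problem evaluate the resolvent of a
bifunction; see, e.g., \cite{H2012,H2018,M2011}. Building on the inexact
subgradient method of Santos and Scheimberg \cite{SS2011}, Hieu \cite{H2019}
proposed an algorithm that needs only subgradients and projections. His main
result \cite[Theorem 3.4]{H2019} states that the iterates $x_n$ converge weakly
to a point of $\Omega$, and that their projections onto $\Omega$ converge
strongly to the same point.

The proof in \cite{H2019}, which is the only one we know, starts from an
estimate quoted from \cite{H2018}. It then produces a weak cluster point in
$\Omega$, proves uniqueness of the weak cluster point, shows that the
projections form a Cauchy sequence, and identifies their limit. The uniqueness
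step takes for granted that \emph{every} weak cluster point lies in $\Omega$.
In infinite dimensions this does not follow from the asymptotic properties
established there (see Remark \ref{rem:gap}).

\medskip
\noindent\textit{\textbf{Question}: Is there a shorter route to the theorem
that also accounts for every weak cluster point?}
\medskip

We give such a route. The one-step estimate holds at every point of $D$, and
every weak cluster point $v$ lies in $D$. Start from a subsequence converging
weakly to $v$, and advance each of its indices to the first moment at which a
certain residual is small. The advanced iterates cluster at some $p\in\Omega$.
In the limit, advancing neither increases the distance to $v$ nor changes the
distance to $p$, and this forces $v=p$. The rest of the theorem follows from a
lemma whose proof is one chain of inequalities.

Several ingredients are known. The one-step estimate is the computation of
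\cite{SS2011} and \cite[Lemmas 3.1 and 3.2]{H2019}, with an unneeded term
omitted. Lemma \ref{lem:fejer} is in substance a standard fact about
quasi-Fej\'er sequences and asymptotic centers; see
\cite{AB2025,BC2017,C2001}. The device of moving to nearby indices with small
residual goes back to Bruck \cite{B1975} and Br\'ezis and Lions \cite{BL1978}
(see \cite[Sect.~6]{PS2010}), and Alber, Iusem and Solodov \cite{AIS1998} use a
related one for the projected subgradient method. Those arguments control how
far the iterates move \emph{in norm}. No such control is at hand here, because
one stepsize of the algorithm stays bounded away from zero. Our contribution is
to replace it by the one-sided control of the distance to $v$.

Sect.~\ref{pre} collects the tools, and Sect.~\ref{main} states the algorithm
and proves the theorem. Sect.~\ref{remarks}, on which the proof does not depend,
comments on the hypotheses and on the earlier argument.

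%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Preliminaries}\label{pre}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
In this section $S$ is a nonempty closed convex set in a real Hilbert space $H$,
and $P_S$ is the metric projection onto $S$. Weak convergence is denoted by
$\wto$. We use freely that $S$ is weakly closed, that closed balls are weakly
(sequentially) compact, and the following textbook fact.

\begin{lemma}[{\cite[Chapter 4]{BC2017}}]\label{lem:proj}
The map $P_S$ is nonexpansive, and
$$\|P_S(x)-v\|^2\le\|x-v\|^2-\|P_S(x)-x\|^2\qquad(x\in H,\ v\in S).$$
\end{lemma}

\begin{definition}
Let $f:S\times S\to\R$ vanish on the diagonal. It is \emph{pseudomonotone} if
$f(y,x)\le0$ whenever $f(x,y)\ge0$. For $\epsilon\ge0$, its
\emph{$\epsilon$-diagonal subdifferential} at $x\in S$ is
$$\partial_\epsilon f(x,\cdot)(x)
=\{g\in H:\langle g,y-x\rangle\le f(x,y)+\epsilon\text{ for all }y\in S\}.$$
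\end{definition}

The next lemma will give both assertions of the theorem at once.

\begin{lemma}\label{lem:fejer}
Let $\{x_n\}\subset H$ and $\delta_n\ge0$ satisfy $\sum\delta_n<\infty$ and
$$\|x_{n+1}-q\|^2\le\|x_n-q\|^2+\delta_n\qquad(q\in S,\ n\ge0).$$
\begin{enumerate}
\item[(i)] For each $q\in S$, the sequence $\{\|x_n-q\|^2\}$ converges.
\item[(ii)] If $p\in S$ is a weak cluster point of $\{x_n\}$, then
$P_S(x_n)\to p$ strongly. In particular, $S$ contains at most one weak cluster
point of $\{x_n\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $r_n=\sum_{k\ge n}\delta_k$, so that $r_n\to0$. For each $q\in S$ the
sequence $\|x_n-q\|^2+r_n$ is nonincreasing, which gives (i). For (ii), let
$p_n=P_S(x_n)$ and $\ell=\lim\|x_n-p\|^2$. For $m\ge n$,
\begin{align*}
\|x_m-p\|^2+2\langle x_m-p,p-p_n\rangle+\|p-p_n\|^2&=\|x_m-p_n\|^2\\
&\le\|x_n-p_n\|^2+r_n\\
&\le\|x_n-p\|^2+r_n.
\end{align*}
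Fix $n$ and let $m\to\infty$ along a subsequence with $x_m\wto p$. We obtain
$\|p-p_n\|^2\le\|x_n-p\|^2+r_n-\ell$, and the right-hand side tends to $0$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Algorithm and convergence}\label{main}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The algorithm and the hypotheses are those of \cite[Sect.~3]{H2019}. The
parameters obey the following conditions, the last of which presupposes $A\ne0$.
\begin{enumerate}
\item[C1.] $\rho_n\ge\rho>0$, $\epsilon_n\ge0$ and $\beta_n>0$.
\item[C2.] With $\lambda_n=\beta_n/\rho_n$, one has $\sum\lambda_n=\infty$,
$\sum\lambda_n\epsilon_n<\infty$ and $\sum\beta_n^2<\infty$.
\item[C3.] $0<a\le\mu_n\le1/\|A\|^2$.
\end{enumerate}

\begin{algorithm}[Hieu \cite{H2019}]\label{alg1}
Take $x_0\in C$. For $n=0,1,\ldots$, perform three steps.

\textbf{Step 1.} Put $u_n=P_Q(Ax_n)$, pick
$w_n\in\partial_{\epsilon_n}F(u_n,\cdot)(u_n)$, and put
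$$\gamma_n=\frac{\beta_n}{\max\{\rho_n,\|w_n\|\}},\qquad
y_n=P_Q(u_n-\gamma_nw_n).$$

\textbf{Step 2.} Put $z_n=P_C\bigl(x_n+\mu_nA^*(y_n-Ax_n)\bigr)$.

\textbf{Step 3.} Pick $g_n\in\partial_{\epsilon_n}f(z_n,\cdot)(z_n)$, and put
$$\alpha_n=\frac{\beta_n}{\max\{\rho_n,\|g_n\|\}},\qquad
x_{n+1}=P_C(z_n-\alpha_ng_n).$$
\end{algorithm}

Throughout this section $\Omega\ne\emptyset$, the bifunction $f$ satisfies
A1--A4 below, and $F$ satisfies the same conditions on $Q$.
\begin{enumerate}
\item[A1.] $f$ vanishes on the diagonal and is pseudomonotone.
\item[A2.] Each $f(x,\cdot)$ is convex and lower semicontinuous, and each
$f(\cdot,y)$ is weakly upper semicontinuous.
\item[A3.] For $\epsilon\ge0$, the map
$x\mapsto\partial_\epsilon f(x,\cdot)(x)$ is bounded on bounded subsets of $C$.
(Less is enough; see Remark \ref{rem:A3}.)
\item[A4.] If $x\in EP(f,C)$, $y\in C$ and $f(y,x)=0$, then $y\in EP(f,C)$.
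\end{enumerate}

We recall the classical Minty description
\begin{equation}\label{eq:minty}
EP(f,C)=\{x\in C: f(y,x)\le0\text{ for all }y\in C\}.
\end{equation}
The inclusion $\subset$ is pseudomonotonicity. Conversely, let $x$ belong to
the right-hand side, let $y\in C$, and put $y^t=x+t(y-x)$ for $0<t<1$. Convexity
gives $0=f(y^t,y^t)\le tf(y^t,y)$, and upper semicontinuity gives $f(x,y)\ge0$.
The same description holds for $F$. Hence $\Omega$ is closed and convex by A2,
and $P_\Omega$ is well defined.

For $v\in D$ we abbreviate
$$h_n(v)=2\alpha_nf(z_n,v)+2\mu_n\gamma_nF(u_n,Av),\qquad
\delta_n=(1+\mu_n)(2\lambda_n\epsilon_n+\beta_n^2).$$
By C2 and C3, $\sum\delta_n<\infty$.

\begin{lemma}\label{lem:step}
For every $v\in D$ and $n\ge0$,
\begin{equation}\label{eq:step}
\|x_{n+1}-v\|^2\le\|x_n-v\|^2-\mu_n\|u_n-Ax_n\|^2+h_n(v)+\delta_n.
\end{equation}
\end{lemma}

\begin{proof}
Let $\eta_n=2\lambda_n\epsilon_n+\beta_n^2$. Since $\alpha_n\le\lambda_n$,
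$\alpha_n\|g_n\|\le\beta_n$ and
$\langle g_n,v-z_n\rangle\le f(z_n,v)+\epsilon_n$, we have
$$\|x_{n+1}-v\|^2\le\|z_n-\alpha_ng_n-v\|^2
\le\|z_n-v\|^2+2\alpha_nf(z_n,v)+\eta_n.$$
Since $P_C$ is nonexpansive and $\mu_n^2\|A\|^2\le\mu_n$,
\begin{align*}
\|z_n-v\|^2&\le\|x_n-v\|^2+2\mu_n\langle Ax_n-Av,y_n-Ax_n\rangle
+\mu_n\|y_n-Ax_n\|^2\\
&=\|x_n-v\|^2+\mu_n\bigl(\|y_n-Av\|^2-\|Ax_n-Av\|^2\bigr).
\end{align*}
Finally, the first computation applied to Step 1, followed by Lemma
\ref{lem:proj}, gives
\begin{align*}
\|y_n-Av\|^2&\le\|u_n-Av\|^2+2\gamma_nF(u_n,Av)+\eta_n\\
&\le\|Ax_n-Av\|^2-\|u_n-Ax_n\|^2+2\gamma_nF(u_n,Av)+\eta_n.
\end{align*}
Substituting each estimate into the preceding one yields \eqref{eq:step}.
\end{proof}

\begin{lemma}\label{lem:basic}
The iterates have the following properties.
\begin{enumerate}
\item[(i)] Lemma \ref{lem:fejer} applies with $S=\Omega$, and
$\sum|h_n(x^*)|<\infty$ for each $x^*\in\Omega$.
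\item[(ii)] $u_n-Ax_n\to0$ and $z_n-x_n\to0$. The sequences $\{x_n\}$,
$\{z_n\}$, $\{u_n\}$ are bounded, and every weak cluster point of $\{x_n\}$
lies in $D$.
\end{enumerate}
\end{lemma}

\begin{proof}
For every $x^*\in\Omega$, both terms of $h_n(x^*)$ are nonpositive by
\eqref{eq:minty}. Thus \eqref{eq:step} implies the hypothesis of Lemma
\ref{lem:fejer}, and summing \eqref{eq:step} gives
$$\sum_{n\ge0}\bigl(a\|u_n-Ax_n\|^2+|h_n(x^*)|\bigr)
\le\|x_0-x^*\|^2+\sum_{n\ge0}\delta_n<\infty.$$
This proves (i) and $u_n-Ax_n\to0$. As $x_n\in C$ and $u_n\in Q$,
nonexpansiveness gives
$$\|z_n-x_n\|\le\mu_n\|A\|\,\|y_n-Ax_n\|
\le\|A\|^{-1}\bigl(\beta_n+\|u_n-Ax_n\|\bigr)\to0.$$
Boundedness now follows from Lemma \ref{lem:fejer}(i). If $x_{n_j}\wto v$, then
$u_{n_j}\wto Av$, so $v\in C$ and $Av\in Q$.
\end{proof}

We can now prove \cite[Theorem 3.4]{H2019}.

\begin{theorem}\label{theo1}
Assume C1--C3, assume A1--A4 for $f$ and $F$, and let $\Omega\ne\emptyset$.
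Then every sequence $\{x_n\}$ produced by Algorithm \ref{alg1} converges weakly
to a point $x^\dagger\in\Omega$, and $P_\Omega(x_n)\to x^\dagger$ strongly.
\end{theorem}

\begin{proof}
It suffices to show that every weak cluster point of $\{x_n\}$ lies in
$\Omega$. Indeed, by Lemma \ref{lem:fejer}(ii) the bounded sequence $\{x_n\}$
then has exactly one weak cluster point $x^\dagger$, so $x_n\wto x^\dagger$,
and $P_\Omega(x_n)\to x^\dagger$. So let $x_{n_j}\wto v$. By Lemma
\ref{lem:basic}(ii), $v\in D$.

\smallskip
\emph{Advancing the indices.} Fix $x^*\in\Omega$ and put
$s_n=\lambda_n\epsilon_n+|h_n(x^*)|$. Then $\sum s_n<\infty$, so after thinning
out $\{n_j\}$ we may assume that $\sum_{k\ge n_j}s_k\le1/j^2$ for all $j\ge1$.
Let $m_j$ be the least $m\ge n_j$ with $s_m\le\lambda_m/j$; it exists because
$\sum\lambda_n=\infty$. For $n_j\le k<m_j$ we have $\lambda_k<js_k$. Therefore
\begin{equation}\label{eq:stop}
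\frac{s_{m_j}}{\lambda_{m_j}}\le\frac1j\qquad\text{and}\qquad
\sum_{n_j\le k<m_j}\lambda_k\le\frac1j .
\end{equation}
Passing to a subsequence in $j$, which preserves \eqref{eq:stop}, we may assume
that $x_{m_j}\wto p$. By Lemma \ref{lem:basic}(ii), $p\in D$, $z_{m_j}\wto p$
and $u_{m_j}\wto Ap$.

\smallskip
\emph{The point $p$ is a solution.} By the definition of the stepsizes,
$$\frac{s_n}{\lambda_n}=\epsilon_n
+\frac{2\,|f(z_n,x^*)|}{\max\{1,\|g_n\|/\rho_n\}}
+\frac{2\mu_n|F(u_n,Ax^*)|}{\max\{1,\|w_n\|/\rho_n\}},$$
and this tends to $0$ along $n=m_j$. In particular $\epsilon_{m_j}\to0$, so
$\{g_{m_j}\}$ and $\{w_{m_j}\}$ are bounded by A3. Since $\rho_n\ge\rho$ and
$\mu_n\ge a$, it follows that $f(z_{m_j},x^*)\to0$ and $F(u_{m_j},Ax^*)\to0$.
Weak upper semicontinuity gives $f(p,x^*)\ge0$ and $F(Ap,Ax^*)\ge0$. Both are
equalities by \eqref{eq:minty}, and A4 yields $p\in\Omega$.

\smallskip
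\emph{The points $v$ and $p$ coincide.} A weakly upper semicontinuous real
function is bounded above on weakly compact sets. Hence $\{f(z_k,v)\}$ and
$\{F(u_k,Av)\}$ are bounded above. As $\alpha_k,\gamma_k\le\lambda_k$ and
$\{\mu_k\}$ is bounded, there is $K\ge0$ with $h_k(v)\le K\lambda_k$ for all
$k$. Summing \eqref{eq:step} over $n_j\le k<m_j$ and using \eqref{eq:stop}, we
get
$$\|x_{m_j}-v\|^2-\|x_{n_j}-v\|^2\le\frac Kj+\sum_{k\ge n_j}\delta_k .$$
The right-hand side tends to $0$. The left-hand side equals
$$\bigl(\|x_{m_j}-p\|^2-\|x_{n_j}-p\|^2\bigr)
+2\langle x_{m_j}-x_{n_j},\,p-v\rangle .$$
This tends to $2\|p-v\|^2$, because $\{\|x_n-p\|^2\}$ converges by Lemma
\ref{lem:fejer}(i) and $x_{m_j}-x_{n_j}\wto p-v$. Hence $v=p\in\Omega$.
\end{proof}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Further remarks}\label{remarks}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
The first remark records how little of A3 the proof needs.

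\begin{remark}\label{rem:A3}
Condition A3 entered once, to ensure that the selected vectors $g_n$ and $w_n$
are bounded along a subsequence on which $\epsilon_n\to0$. In \cite{H2019} the
number $\epsilon$ in A3 is not quantified. The proof above works whether A3 is
required for every $\epsilon$, for a single $\epsilon>0$, or uniformly over the
values $\epsilon_n$ that occur, and it does not need $\{\epsilon_n\}$ to be
bounded. It also works if A3 is replaced by the boundedness of $\{g_n\}$ and
$\{w_n\}$, the variant mentioned in \cite[Remark 3]{H2019}. This variant is the
natural one for constrained problems, since adding a normal vector of $C$ at $x$
to an element of $\partial_\epsilon f(x,\cdot)(x)$ gives another element.
\end{remark}

The second remark explains why arbitrary weak cluster points need an argument.

\begin{remark}\label{rem:gap}
The proof of weak convergence in \cite{H2019} draws on the following facts from
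Lemma 3.3 of that paper. For $x^*\in\Omega$, the sequence $\{\|x_n-x^*\|\}$
converges, $x_{n+1}-z_n\to0$, $u_n-Ax_n\to0$, and
$$\limsup_{n\to\infty}f(z_n,x^*)=\limsup_{n\to\infty}F(u_n,Ax^*)=0.$$
These facts do not imply weak convergence. Take $C=Q=H_1=H_2=\ell^2$ with unit
vectors $e_0,e_1,\ldots$, let $A=I$, and put
$$f(x,y)=F(x,y)=\varphi(y)-\varphi(x),\qquad
\varphi(x)=\sum_{k\ge0}2^{-k}\langle x,e_k\rangle^2 .$$
Then A1--A4 hold and $\Omega=\{0\}$. Let $x_n=e_0$ for even $n$ and $x_n=e_n$
for odd $n$, and let $u_n=x_n$ and $z_n=x_{n+1}$. (A similar alternating
sequence appears in \cite[Example 3.13]{AB2025}.) All the listed facts hold,
yet $e_0\notin\Omega$ is a weak cluster point. This sequence is not produced by
Algorithm \ref{alg1}, so it does not contradict the theorem. It shows that more
information about the iteration must be used, and inequality \eqref{eq:step} at
the cluster point supplies it.
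\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}
%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
Hieu's theorem holds as stated in arbitrary real Hilbert spaces, and it follows
from the single estimate \eqref{eq:step}, used at solutions and at weak cluster
points. No estimate has to be imported, one residual treats both bifunctions
together, and Lemma \ref{lem:fejer} replaces the three separate arguments for
uniqueness of the cluster point, the Cauchy property of the projections, and the
identification of their limit. The only added device is the index $m_j$, which
proves the step that \cite{H2019} leaves unjustified.

\end{document}
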